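# Uniform AUUC Guarantees with the Exact Quantile of Each Model, Below the Chernoff Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what Area Under the Uplift Curve ($AUUC$) can be guaranteed for a model that is selected and evaluated on the same trial. Existing uniform bounds pay for confidence with a Hoeffding or Bernstein term. We prove that this term can be replaced, for all models at once, by the exact quantile of the error each model would have if it had been fixed in advance. The price is an additive train–test gap computed from the sample and a small data term. The result holds for every countable model class, bounded pairwise loss, distribution and sample size. It goes below what Chernoff's method gives even for a single model: in an example our total penalty is $O(\sqrt{\log n/n})$, while the optimal Chernoff bound is at least $\frac34n^{-1/4}$.

## 1 INTRODUCTION

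A clinic or an advertiser with a limited budget must decide whom to treat first. The usual procedure is to run a randomized trial, fit several models of the individual treatment effect, and keep the one with the highest empirical $AUUC$. The winning score is optimistic, so a penalty must be subtracted before it can be promised on the next cohort.

*Optimization of Treatment Assignment with Generalization Guarantees* (Anonymous) gives such a penalty in its Theorem 1. One part pays for the size of the model class. The other pays for the confidence level $1-\delta$, through a variance bound shared by all models, a union bound over the two arms, and a term linear in $\log(1/\delta)$. This second part matters in model selection, where sharing $\delta$ among many candidates makes $\log(1/\delta)$ large.

No penalty can be smaller than the true $(1-\delta)$-quantile of the error of one fixed model. We show that this limit is reached uniformly, up to additive terms. Our contributions are as follows.

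1. We prove an $AUUC$ generalization bound whose confidence term is each model's exact quantile, with coefficient one and at the same $\delta$ (Section 3).
2. We deduce that any monotone test-set bound computed from the empirical $AUUC$ can be applied to the training set after a shift (Section 4).
3. We show that the bound can be polynomially smaller than the optimal Chernoff bound (Section 5).

Complete proofs are in the Appendix.

## 2 RELATED WORKS

### 2.1 Evaluation metrics

The $AUUC$ (Rzepakowski & Jaroszewicz (2010)) was written as a weighted sum of two AUCs by Kuusisto et al. (2014). Yadlowsky et al. (2021) prove a central limit theorem for related metrics of a fixed model.

### 2.2 Generalization bounds for ranking

In the notation of Section 3, the penalty of (Anonymous) is

$$\sum_{g\in\{T,C\}}w_g\left[\mathfrak R_g+\Big(\tfrac52\sqrt{\mathfrak R_g}+\tfrac54\sqrt{2r}\Big)\sqrt{\frac{\log(2/\delta)}{n_{g+}}}+\frac{25\log(2/\delta)}{48\,n_{g+}}\right],\tag{1}$$

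where $\mathfrak R_g$ is a fractional Rademacher complexity (Usunier et al. (2005)) and $r$ is a variance bound. It rests on Ralaivola & Amini (2015), and appears with another normalization in Betlei et al. (2021).

For the AUC, uniform bounds come from combinatorial arguments (Agarwal et al. (2005)), weak interactions (Maurer & Pontil (2019)) or Hoeffding's decomposition (Clémençon et al. (2008; 2021)). The last approach gives access to the correct asymptotic variance but leaves a remainder of order $\log(1/\delta)/n$.

### 2.3 Sharp tail bounds

For ordinary averages, Liu et al. (2023) attain nearly optimal exponential rates uniformly over decisions as $n\to\infty$. Ming et al. (2026) study asymptotically optimal intervals for one bounded mean. The rate function of an average is convex. That of the $AUUC$ need not be, and then Chernoff's method is loose.

Nonlinear large deviation theory (Chatterjee & Dembo (2016); Eldan (2018); Augeri (2019)) handles nonconvex problems by comparison with product measures. Its error depends on the complexity of the gradients of the statistic over all configurations. We also compare with product measures, but measure complexity on the observed sample alone.

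Several of our tools are borrowed. Conditioning on the bad event is Marton's (1986) argument. The entropy chain rule is applied to such conditioned or exchangeable laws by Csiszár (1984) and Berta et al. (2024), and conditioning on a few coordinates underlies correlation rounding (Raghavendra & Tan (2012)). One step is PAC-Bayesian (McAllester (1999)). Our complexity is a pairwise form of the maximal discrepancy of Bartlett et al. (2002). The new ingredient is the chain of overlapping resamples in Lemma 4.

## 3 ANALYSIS AND GENERALIZATION BOUNDS

### 3.1 From AUUC to two ranking risks

As in (Anonymous), outcomes in the control arm are reverted. We condition on all treatment and outcome labels. The sample $S$ then consists of four independent *strata* $s\in\{T+,T-,C+,C-\}$. Stratum $s$ contains $n_s\ge1$ i.i.d. points with law $P_s$ on a Polish space $\mathcal X$.

Let $\mathcal F$ be a class of models, taken countable to avoid measurability questions. Each $f$ has a measurable pair loss $h_f:\mathcal X^2\to[0,1]$. The $AUUC$ corresponds to $h_f(x,x')=\mathbb 1_{f(x)<f(x')}$, but any tie convention or bounded surrogate is allowed. Let $\hat R(f,S^g)$ be the mean of $h_f$ over the positive–negative pairs of arm $g$. Following Proposition 1 and Eq. 7 of (Anonymous),

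$$AUUC(f,S)=1-w_T\hat R(f,S^T)-w_C\hat R(f,S^C),\qquad AUUC(f)=\mathbb E\,[AUUC(f,S)].$$

The weights $w_T=\alpha$ and $w_C=\beta$ are positive and may depend on the labels. Write $w_s=w_g$ for both strata of arm $g$, and put

$$m_g=\min(n_{g+},n_{g-}),\qquad m=\min_s n_s,\qquad V=\sum_s\frac{w_s^2}{n_s},\qquad L=\log\frac1\delta .$$

With the usual normalization $\alpha+\beta=2$ we have $V\le 8/m$.

### 3.2 Target guarantee

The ideal penalty for a model fixed in advance is

$$q_f(\delta)=\inf\big\{t:\ \mathbb P\big(AUUC(f,S)-AUUC(f)>t\big)\le\delta\big\}.$$

We charge for selection through a train–test gap. An *$\ell$-block* of arm $g$ consists of $\ell$ positives and $\ell$ negatives of that arm. For two blocks put

$$D(I,I')=\sup_{f\in\mathcal F}\big[\hat R(f,I)-\hat R(f,I')\big].$$

For $1\le\ell\le m_g/2$, let $G_g(\ell,S)$ be the average of $D(I,I')$ over all ordered pairs of disjoint $\ell$-blocks of arm $g$. Set $G_g(0,S)=1$ and

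$$\mathfrak C_\delta(S)=\sum_gw_g\int_{1/(100L)}^{1/2}G_g(\lfloor ym_g\rfloor,S)\,dy .\tag{2}$$

### 3.3 Exact-quantile generalization bound

**Theorem 1** *There is a universal constant $c$ such that for every $\delta\in(0,1/e]$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$AUUC(f)\ \ge\ \underbrace{AUUC(f,S)}_{\text{empirical term}}-\underbrace{q_f(\delta)}_{\text{confidence term}}-\underbrace{c\,\mathfrak C_\delta(S)}_{\text{complexity term}}-\underbrace{c\sqrt{V\Big(1+\log L+\frac Lm\Big)}}_{\text{data term}} .$$

The proof supposes that the bound fails with probability above $\delta$. It then finds one model and one product distribution, of relative entropy about $L$, under which that model's score is too high. This contradicts the definition of its quantile.

Each factor of the product is a mixture of conditional laws. The difficulty is that multiplying two mixtures pairs up points that never occur in the same sample, so (2) does not control them directly. A chain of overlapping resamples makes every such kind of pair visible in some sample.

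### 3.4 Computation of the complexity term

Let $(x_k,x'_k)_{k\le m_g}$ be a uniformly random maximum matching of positives to negatives in arm $g$, and let $\sigma_k$ be independent random signs. Given $S$, put

$$\hat{\mathfrak R}_g=\mathbb E\sup_f\frac1{m_g}\sum_k\sigma_kh_f(x_k,x'_k).$$

This is the empirical fractional Rademacher complexity of the losses, for the cover by all maximum matchings.

**Proposition 1** *(a) For every sample, $\mathfrak C_\delta(S)\le\sum_gw_g\big(4\log(50L)\,\hat{\mathfrak R}_g+1/m_g\big)$.*

*(b) If the $h_f$ are indicators of a class of VC dimension at most $d$, where $d\ge1$, then $\mathfrak C_\delta(S)\le c'\sqrt{dV}$ with $c'$ universal. This covers linear scores on $\mathbb R^d$.*

*(c) For $\ell\ge1$, $\mathbb E\,G_g(\ell,S)\le2\,\mathbb E\sup_f|\hat R(f,I)-\mathbb E\hat R(f,I)|$, where $I$ is an i.i.d. $\ell$-block.*

By (c), any bound on the expected uniform deviation also bounds our complexity in expectation. By (b), when $\alpha+\beta=2$ and $e^{-m}\le\delta\le1/e$, the whole penalty for a VC class is

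$$q_f(\delta)+O\Big(\sqrt{\big(d+\log\log(1/\delta)\big)/m}\Big).\tag{3}$$

Any deterministic penalty valid for $f$ is at least $q_f(\delta)$, even one that depends on the distribution. So (3) is optimal up to its second term, for every model and every distribution.

## 4 MODEL SELECTION USING THE BOUND

Although $q_f(\delta)$ is unknown, any single-model bound can stand in for it. Let $\varepsilon(S)$ be the sum of the complexity and data terms of Theorem 1.

**Corollary 1** *For each $f$, let $\Lambda_f:\mathbb R\to\mathbb R$ be a nondecreasing function such that $\mathbb P\big(AUUC(f)<\Lambda_f(AUUC(f,S))\big)\le\delta$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$AUUC(f)\ge\Lambda_f\big(AUUC(f,S)-2\varepsilon(S)\big).$$

For a closed form, let $\sigma_{f,s}^2$ be the variance under $P_s$ of $h_f$ averaged over its other argument. Put $v_f=\sum_sw_s^2\sigma_{f,s}^2/n_s$, the first-order variance of $AUUC(f,S)$, and $b=\max_sw_s/n_s$.

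**Proposition 2** *Theorem 1 also holds with $\sqrt{2v_fL}+bL$ in place of $q_f(\delta)$.*

To choose among classes $\mathcal F_1,\mathcal F_2,\dots$ with prior probabilities $p_k$, apply these results at levels $\delta p_k$ and keep the model with the largest lower bound. Then $L$ includes the description length $\log(1/p_k)$, which can be large even for a conventional $\delta$.

## 5 TIGHTNESS OF THE BOUND

### 5.1 Models at chance level

Take $\alpha=\beta=1$ and $n_{T+}=n_{C+}=m$. Suppose the score has the same continuous law in both classes of each arm. The pair loss then has variance $1/4$, and with $r\ge1/4$ the variance term of (1) is at least $1.76\sqrt{L/m}$. Here $v_f=V/12$, so $\sqrt{2v_fL}\le0.82\sqrt{L/m}$. For a VC class these are the leading terms when $d\ll L\ll m$.

### 5.2 Comparison with the Chernoff bound

Every confidence term obtained by bounding the Laplace transform of the error is at least

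$$\bar q_f(\delta)=\inf_{\lambda>0}\frac{L+\log\mathbb E\,e^{\lambda(AUUC(f,S)-AUUC(f))}}{\lambda}.$$

**Proposition 3** *Let $\alpha=\beta=1$ and $n_s=n$ for all $s$. There are a distribution, a linear score $f$ and a level $\delta$ with $L=2n^{3/4}\log(2\sqrt n)$ such that*

$$q_f(\delta)\le4n^{-1/2}\qquad\text{and}\qquad\bar q_f(\delta)\ge\tfrac34n^{-1/4}.$$

In any class of VC dimension $d$ containing this $f$, Theorem 1 charges it $O(\sqrt{(d+\log n)/n})$ in total. The last term of (1) alone exceeds $n^{-1/4}$. For fixed $d$, our uniform bound is therefore polynomially smaller than the best Chernoff bound for $f$ alone.

## 6 CONCLUSION AND FUTURE WORKS

We showed that selecting an uplift model on its evaluation data costs an additive shift, after which each model keeps its exact quantile. The improvement concerns the confidence term. The constant $c$ is large and not optimized, so we claim no numerical gain when $L$ is small. The data term also precludes rates faster than $\sqrt V$, which (1) allows when $r$ and $\mathfrak R_g$ are very small. Reducing $c$, localizing the data term and removing the factors $\log L$ remain open.

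## REFERENCES

S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, and D. Roth. Generalization bounds for the area under the ROC curve. *JMLR*, 2005.

Anonymous. Optimization of treatment assignment with generalization guarantees. Manuscript under double-blind review.

F. Augeri. A transportation approach to the mean-field approximation. arXiv:1903.08021, 2019.

P. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 2002.

M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. *ISIT*, 2024.

A. Betlei, E. Diemert, and M.-R. Amini. Uplift modeling with generalization guarantees. *KDD*, 2021. See also arXiv:2012.09897.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 2016.

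S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

S. Clémençon, M. Limnios, and N. Vayatis. Concentration inequalities for two-sample rank processes with application to bipartite ranking. arXiv:2104.02943, 2021.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.

R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.

F. Kuusisto, V. Santos Costa, H. Nassif, E. Burnside, D. Page, and J. Shavlik. Support vector machines for differential prediction. *ECML PKDD*, 2014.

Z. Liu, B. Van Parys, and H. Lam. Smoothed f-divergence distributionally robust optimization. arXiv:2306.14041, 2023.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

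A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. *COLT*, 2019.

D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.

J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

L. Ralaivola and M.-R. Amini. Entropy-based concentration inequalities for dependent variables. *ICML*, 2015.

P. Rzepakowski and S. Jaroszewicz. Decision trees for uplift modeling. *ICDM*, 2010.

N. Usunier, M.-R. Amini, and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. *NIPS*, 2005.

S. Yadlowsky, S. Fleming, N. Shah, E. Brunskill, and S. Wager. Evaluating treatment prioritization rules via rank-weighted average treatment effects. arXiv:2111.07966, 2021.

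## APPENDIX: PROOFS

We write $\lesssim$ for an inequality up to a universal factor and $\|\cdot\|_p$ for the $L^p$ norm, $p\ge1$. An event or function is *symmetric* if it is invariant under permutations within strata. The standard inequalities used below are in Boucheron et al. (2013). They include the Donsker–Varadhan inequality $\int\varphi\,dQ\le\mathrm{KL}(Q\|P)+\log\int e^\varphi dP$.

For four laws $Q=(Q_s)$, define

$$K(Q)=\sum_sn_s\mathrm{KL}(Q_s\|P_s),\qquad A(f,Q)=1-\sum_gw_g\iint h_f\,dQ_{g+}\,dQ_{g-}.$$

Thus $A(f,P)=AUUC(f)$. Put $\omega_f(k)=\sup\{A(f,Q)-A(f,P):K(Q)\le k\}$.

### A.1 Three lemmas

Let $B$ be a symmetric event with $\mathbb P(B)=e^{-H}>0$, and let $\nu=\mathbb P(\cdot\mid B)$. For a set $U$ of positions, let $\nu_s(\cdot\mid S_U)$ be the conditional law under $\nu$ of a stratum-$s$ point outside $U$, given the points in $U$. By symmetry it does not matter which point is chosen. For $u\in[0,1)$, let $U(u)$ consist of the first $\lfloor un_t\rfloor$ positions of every stratum $t$, and put

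$$a_s(u)=\mathbb E_\nu\,\mathrm{KL}\big(\nu_s(\cdot\mid S_{U(u)})\,\|\,P_s\big).$$

**Lemma 1** *(a) If $U$ has at most $un_t$ positions in every stratum $t$, then $\mathbb E_\nu\mathrm{KL}(\nu_s(\cdot\mid S_U)\|P_s)\le a_s(u)$.*

*(b) $\sum_sn_s\int_0^1a_s(u)\,du\le H$.*

*(c) If $U$ contains at most half of stratum $s$, then $\|\mathrm{KL}(\nu_s(\cdot\mid S_U)\|P_s)\|_p\le2(H+p)/n_s$ under $\nu$.*

*Proof.* By convexity, conditioning on more points increases the expected divergence. Together with symmetry this gives (a).

For (b), order the positions $(s,k)$ by increasing $k/n_s$ and expand $\mathrm{KL}(\nu\|\mathbb P)=H$ by the chain rule. If $u<k/n_s$, all of $U(u)$ precedes $(s,k)$. The term of $(s,k)$ is therefore at least $n_s\int_{(k-1)/n_s}^{k/n_s}a_s(u)\,du$. Sum over positions.

For (c), given $S_U$, the remaining points have divergence $\log(1/\mathbb P(B\mid S_U))$ from their product law. By superadditivity this is at least $(n_s/2)\,\mathrm{KL}(\nu_s(\cdot\mid S_U)\|P_s)$. Moreover,

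$$\nu\big(\mathbb P(B\mid S_U)<e^{-H-t}\big)=e^H\,\mathbb E\big[\mathbb P(B\mid S_U)\,\mathbb 1_{\mathbb P(B\mid S_U)<e^{-H-t}}\big]\le e^{-t}.$$

A standard exponential variable has $L^p$ norm at most $p$, which gives the claim. ∎

**Lemma 2** *Let $S\sim\nu$, let $I,I'$ be disjoint $\ell$-blocks of arm $g$ at fixed positions, and let $f^*$ be a symmetric function of $S$. Then*

$$\|D(I,I')-G_g(\ell,S)\|_p\lesssim\sqrt{p/\ell},\qquad\|\hat R(f^*,I)-\hat R(f^*,S^g)\|_p\lesssim\sqrt{p/\ell}.$$

*Moreover, $G_g(\ell,S)$ is nonnegative and nonincreasing in $\ell$.*

*Proof.* Condition on the unordered strata. Then $f^*$ is fixed, the blocks are drawn uniformly without replacement, and both differences have mean zero. Reveal the $4\ell$ points one at a time. Two outcomes of one draw can be coupled by a transposition, which changes at most two selected points. Each point affects either statistic by at most $1/\ell$, so the martingale increments are at most $2/\ell$. Azuma's inequality gives the tail $2e^{-\ell t^2/32}$, hence the moment bounds.

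Nonnegativity holds because the gap of each fixed $f$ has mean zero. Monotonicity follows from Jensen's inequality, since $\hat R(f,I)$ is the average of $\hat R(f,\cdot)$ over the sub-blocks of $I$ of any given positive size, and $G_g\le1$. ∎

**Lemma 3** *For $L\ge1$ and every $f$,*

$$\omega_f(L+3\sqrt L)-\min\{q_f(\delta),\omega_f(L)\}\lesssim\sqrt{V(1+\log L)}.$$

*Proof.* Let $K(Q)\le L+3\sqrt L$. Put $\theta=\min(1,5/\sqrt L)$ and $Q'_s=(1-\theta)Q_s+\theta P_s$. By Pinsker's inequality and Cauchy–Schwarz,

$$|A(f,Q)-A(f,Q')|\le\theta\sum_sw_s\mathrm{TV}(Q_s,P_s)\le\theta\sqrt{VK(Q)/2}\le5\sqrt{2V}.$$

If $\theta=1$ then $K(Q')=0$. Otherwise convexity gives $K(Q')\le L-2\sqrt L$. This proves the comparison with $\omega_f(L)$.

Now put $\xi=1/(2\sqrt L)$ and

$$E=\Big\{AUUC(f,S)\ge A(f,Q')-\sqrt{V\log(1/\xi)/2}\Big\}.$$

By McDiarmid's inequality, $E$ has probability at least $1-\xi$ when the sample is drawn from $Q'$. If $\theta=1$, this says $\mathbb P(E)\ge1/2>\delta$. Otherwise the data-processing inequality gives

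$$(1-\xi)\log\frac1{\mathbb P(E)}\le K(Q')+\log2\le L-\sqrt L<(1-\xi)L,$$

so again $\mathbb P(E)>\delta$. Hence $q_f(\delta)\ge A(f,Q')-A(f,P)-\sqrt{V\log(1/\xi)/2}$. Take the supremum over $Q$. ∎

### A.2 A chain of overlapping resamples

**Lemma 4** *Let $H\le L$ with $L\ge1$, and let $f^*:B\to\mathcal F$ be symmetric and measurable. There are a sample $S_0\sim\nu$ and random laws $\bar Q=(\bar Q_s)$ such that $\mathbb EK(\bar Q)\le L+2\sqrt L$ and, for all $p\ge1$,*

$$\Big\|\big(AUUC(f^*,S_0)-A(f^*,\bar Q)-c_1\mathfrak C_\delta(S_0)\big)_+\Big\|_p\lesssim\sqrt{V(p+L/m)}.\tag{4}$$

*Here $f^*=f^*(S_0)$ and $c_1$ is universal.*

*Proof.* **Step 1: construction.** Let $\kappa$ be the least positive integer with $4^\kappa\ge\sqrt L$, so that $4^\kappa\le4\sqrt L$. For $0\le i<j$ put

$$\gamma_{ij}=\frac{2^{-j-1}}{(i+1)(i+2)}.$$

Draw $S_0\sim\nu$ and call its points *generation $0$*. For $j=1,\dots,2\kappa$, obtain $S_j$ from $S_{j-1}$ as follows.

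- For every $i<j$ and every stratum $s$, keep the first $\lfloor\gamma_{ij}n_s\rfloor$ points of generation $i$ in their positions.
- Redraw all other positions from their conditional law under $\nu$ given the kept points, using fresh randomness. The new points are *generation $j$*.

Since $\sum_{i\ge0}1/((i+1)(i+2))=1$, each generation fills at least three quarters of each stratum. Since $\gamma_{ij}$ also decreases in $j$, the points to be kept are present in $S_{j-1}$. Their positions are deterministic, so every $S_j$ has law $\nu$.

For $j\ge1$, call a point of $S_j$ *public* if it was kept from $S_{j-1}$ or is among the first $\lfloor\gamma_{j,j+1}n_s\rfloor$ points of generation $j$ in its stratum. Call the other points *private*. At most $2^{-j-1}n_s$ points of stratum $s$ are public.

Let $\mathcal W$ be the $\sigma$-field generated by $S_0$ and all public points, and put

$$Q_s^j=\nu_s(\cdot\mid\text{public points of }S_j).$$

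The sample $S_j$ depends on earlier samples, and influences later ones, only through its public points. Therefore *given $\mathcal W$, each private stratum-$s$ point of $S_j$ has law $Q_s^j$.*

With the probability weights $\pi_k=3\cdot4^{-k}/(1-4^{-\kappa})$, define

$$\bar Q_{g+}=\sum_{k=1}^\kappa\pi_kQ_{g+}^{2k-1},\qquad\bar Q_{g-}=\sum_{k=1}^\kappa\pi_kQ_{g-}^{2k}.$$

**Step 2: entropy.** For $j\in\{2k-1,2k\}$, the public fraction of each stratum is at most $4^{-k}$. By Lemma 1(a), $\mathbb E\,\mathrm{KL}(Q_s^j\|P_s)\le a_s(u)$ for all $u\in[4^{-k},4^{1-k})$. These intervals are disjoint and have lengths $3\cdot4^{-k}$. Convexity and Lemma 1(b) give

$$\mathbb EK(\bar Q)\le\frac{H}{1-4^{-\kappa}}\le L+2\sqrt L.$$

**Step 3: one cross term.** Fix an arm $g$ and indices $1\le i<j\le2\kappa$ of opposite parity. Suppose $j$ is odd; the other case exchanges the roles of positives and negatives. Write $h(\mu,\mu')=\iint h_{f^*}\,d\mu\,d\mu'$, identifying a set of points with its empirical measure. Put $\ell=\lfloor\gamma_{ij}m_g\rfloor$. We claim that

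$$\Big\|\big(h(Q^j_{g+},Q^i_{g-})-\hat R(f^*,S_0^g)-G_g(\ell,S_0)\big)_+\Big\|_p\lesssim\sqrt{\frac{p+L/m}{\gamma_{ij}m_g}}.\tag{5}$$

If $\ell=0$ the left side vanishes. Otherwise choose, at fixed positions in arm $g$:

- a set $X$ of $\ell$ private positives of $S_j$;
- a set $N$ of $\ell$ private negatives of $S_i$;
- a set $N'$ of $\ell$ negatives of generation $i$ that are still present in $S_j$;
- disjoint $\ell$-blocks $I,I'$ of generation $0$ that are still present in $S_j$.

The last choice is possible because $\gamma_{0j}\ge3\gamma_{ij}$. Define

$$Y_1=h(Q^j_{g+},N)-h(Q^j_{g+},N'),\qquad Y_2=h(X,N')-\hat R(f^*,S_0^g)-G_g(\ell,S_0).$$

The objects $S_0$, $f^*$, $N'$ and $Q^j_{g+}$ are $\mathcal W$-measurable. By Step 1,

$$\mathbb E[h(Q^j_{g+},N)\mid\mathcal W]=h(Q^j_{g+},Q^i_{g-}),\qquad\mathbb E[h(X,N')\mid\mathcal W]=h(Q^j_{g+},N').$$

The difference in (5) therefore equals $\mathbb E[Y_1+Y_2\mid\mathcal W]$. By Jensen's inequality it suffices to bound $\|Y_1\|_p$ and $\|(Y_2)_+\|_p$.

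*Bound on $Y_1$.* Let $\varphi(x)=h(\{x\},N)-h(\{x\},N')$, so that $Y_1=\int\varphi\,dQ^j_{g+}$. Given $S_0,\dots,S_{i-1}$, the model $f^*$ is fixed and the generation-$i$ negatives of arm $g$ are exchangeable. The sets $N,N'$ are disjoint parts of that generation, so their $k$-th points can be swapped independently over $k$ without changing the law.

For fixed $x$, the variable $\varphi(x)$ is thus distributed as a mixture of sums of $\ell$ random signs with coefficients bounded by $1/\ell$. It is sub-Gaussian with variance factor $1/\ell$, which gives $\mathbb Ee^{\ell\varphi(x)^2/4}\le\sqrt2$. Hence $M=\int e^{\ell\varphi^2/4}dP_{g+}\ge1$ has mean at most $\sqrt2$, and Markov's inequality gives $\|\log M\|_p\le1+p$.

By the Jensen and Donsker–Varadhan inequalities, on every outcome

$$\ell Y_1^2/4\le\mathrm{KL}(Q^j_{g+}\|P_{g+})+\log M.$$

Lemma 1(c) now yields $\|Y_1\|_p\le\|Y_1^2\|_p^{1/2}\lesssim\sqrt{(p+L/m)/\ell}$.

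*Bound on $Y_2$.* The pair $J=(X,N')$ is an $\ell$-block of $S_j$ disjoint from $I$, and $h(X,N')\le\hat R(f^*,I)+D(J,I)$. Consequently

$$\begin{aligned}Y_2\le{}&\big[\hat R(f^*,I)-\hat R(f^*,S_0^g)\big]+\big[D(J,I)-G_g(\ell,S_j)\big]\\&+\big[G_g(\ell,S_j)-D(I,I')\big]+\big[D(I,I')-G_g(\ell,S_0)\big].\end{aligned}$$

The blocks $I,I'$ lie in both $S_0$ and $S_j$. Apply Lemma 2 to $S_0$ for the first and last brackets, and to $S_j$ for the middle two. This gives $\|(Y_2)_+\|_p\lesssim\sqrt{p/\ell}$. Since $\ell\ge\gamma_{ij}m_g/2$, claim (5) follows.

**Step 4: summation.** The risk $h(\bar Q_{g+},\bar Q_{g-})$ is a convex combination of the cross terms of Step 3. The pair $i<j$ has weight at most

$$16\cdot2^{-i-j}=32\,(i+1)(i+2)\,2^{-i}\,\gamma_{ij}.$$

Since $2\kappa(2\kappa+1)\le\frac32\,4^\kappa$, all these pairs satisfy $\gamma_{ij}\ge1/(3\cdot16^\kappa)\ge1/(48L)$. For fixed $i$, the intervals $(\gamma_{ij}/2,\gamma_{ij}]$ are thus disjoint subsets of $[1/(100L),1/2]$. Because $G_g$ is nonnegative and nonincreasing,

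$$\sum_j\gamma_{ij}\,G_g(\lfloor\gamma_{ij}m_g\rfloor,S_0)\le2\int_{1/(100L)}^{1/2}G_g(\lfloor ym_g\rfloor,S_0)\,dy.$$

The series $\sum_i(i+1)(i+2)2^{-i}$ converges. After weighting the arms by $w_g$, the terms $G_g$ therefore total at most $c_1\mathfrak C_\delta(S_0)$.

The series $\sum_{i<j}2^{-i-j}\gamma_{ij}^{-1/2}$ also converges, and $\sum_gw_g/\sqrt{m_g}\le\sqrt{2V}$. Summing (5) by Minkowski's inequality gives (4). ∎

### A.3 Proof of Theorem 1

Put $\zeta=\sqrt{V(1+\log L+L/m)}$. For a constant $c_2$ fixed below, let $B$ be the event that some $f$ satisfies

$$AUUC(f,S)-AUUC(f)>\omega_f(L+3\sqrt L)+c_1\mathfrak C_\delta(S)+c_2\zeta.\tag{6}$$

On $B$, let $f^*$ be the first such model in a fixed enumeration of $\mathcal F$. Both $B$ and $f^*$ are symmetric.

Suppose $\mathbb P(B)>\delta$, and apply Lemma 4 with $p=2+\log L$. By Markov's inequality, $K(\bar Q)\le L+3\sqrt L$ holds with probability at least

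$$1-\frac{L+2\sqrt L}{L+3\sqrt L}\ge\frac1{4\sqrt L}.$$

By (4) and Markov's inequality for the $p$-th moment, there is a universal $c_2$ such that

$$AUUC(f^*,S_0)\le A(f^*,\bar Q)+c_1\mathfrak C_\delta(S_0)+c_2\zeta$$

fails with probability at most $e^{-p}<1/(4\sqrt L)$.

Both statements therefore hold together with positive probability. The first implies $A(f^*,\bar Q)\le AUUC(f^*)+\omega_{f^*}(L+3\sqrt L)$. The second then contradicts (6), which $f^*$ satisfies on $S_0$ almost surely.

Hence $\mathbb P(B)\le\delta$. Lemma 3 turns this into Theorem 1, and also into the same statement with $\omega_f(L)$ in place of $q_f(\delta)$. ∎

### A.4 Remaining proofs

*Proof of Proposition 1.* Given $S$, let $\rho(\ell)=\mathbb E\sup_f\sum_{k\le\ell}\sigma_kh_f(x_k,x'_k)$ for a uniformly random matching of size $\ell$ in arm $g$. By Jensen's inequality $\rho$ is nondecreasing.

Write $\hat R(f,I)$ and $\hat R(f,I')$ as averages over perfect matchings of the two blocks, and move these averages outside the supremum. The $2\ell$ matched pairs are exchangeable, so symmetrization gives $G_g(\ell,S)\le2\rho(\ell)/\ell$.

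For (a), $\rho(\ell)\le m_g\hat{\mathfrak R}_g$ implies $G_g(\lfloor ym_g\rfloor,S)\le4\hat{\mathfrak R}_g/y$ when $y\ge1/m_g$. Smaller $y$ contribute at most $1/m_g$. Integrating gives the claim.

For (b), use instead the chaining bound $\rho(\ell)\lesssim\sqrt{d\ell}$ for VC classes (Boucheron et al. (2013), Chapter 13). The integral for arm $g$ is then $\lesssim\sqrt{d/m_g}$.

Part (c) is the triangle inequality, since two disjoint blocks are unconditionally independent i.i.d. blocks. ∎

*Proof of Corollary 1.* If $t<AUUC(f)+q_f(\delta)$, then $\mathbb P(AUUC(f,S)>t)>\delta$. The hypothesis and the monotonicity of $\Lambda_f$ force $\Lambda_f(t)\le AUUC(f)$. On the event of Theorem 1, $AUUC(f,S)-2\varepsilon(S)$ is such a $t$ for every $f$. ∎

*Proof of Proposition 2.* By Section A.3 it suffices to show $\omega_f(L)\le\sqrt{2v_fL}+bL$. Let $K(Q)\le L$ and $k_s=\mathrm{KL}(Q_s\|P_s)$. Expand $A(f,Q)-A(f,P)$ into four terms linear in $Q_s-P_s$ and two bilinear terms.

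By the Donsker–Varadhan inequality and Bernstein's moment bound, the linear term of stratum $s$ is at most $w_s(\sigma_{f,s}\sqrt{2k_s}+k_s/3)$. By Pinsker's inequality, the bilinear term of arm $g$ is at most

$$2w_g\,\mathrm{TV}(Q_{g+},P_{g+})\,\mathrm{TV}(Q_{g-},P_{g-})\le w_g(k_{g+}+k_{g-})/2.$$

Cauchy–Schwarz and $\sum_sw_sk_s\le bL$ complete the proof. ∎

*Proof of Proposition 3.* Take $\mathcal X=\mathbb R$ and $f(x)=x$. Put $\tau=n^{-1/4}$, $a=\tau^2/2$ and $\delta=a^{2n\tau}$, which gives the stated $L$.

In the control arm, let positives equal $1$ and negatives equal $0$. In the treated arm, a positive equals $2$ with probability $a$ and $0$ otherwise. A negative equals $1$ with probability $a$ and $3$ otherwise. If $\hat a_+,\hat a_-$ are the frequencies of the two rare values, then $AUUC(f,S)=\hat a_+\hat a_-$ and $AUUC(f)=a^2$.

The event $\hat a_+\hat a_->4\tau^2$ implies $\hat a_++\hat a_-\ge4\tau$. Since $n(\hat a_++\hat a_-)$ is binomial with parameters $2n$ and $a$, this has probability at most

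$$\Big(\frac{ea}{2\tau}\Big)^{4n\tau}=\Big(\frac{e\tau}4\Big)^{4n\tau}\le\Big(\frac\tau{\sqrt2}\Big)^{4n\tau}=\delta.$$

Hence $q_f(\delta)\le4\tau^2$.

The error has mean zero and equals $1-a^2$ with probability $a^{2n}$. Its log-Laplace transform at $\lambda$ is therefore at least

$$\max\{0,\ \lambda(1-a^2)+2n\log a\}\ge\tau\lambda(1-a^2)-L.$$

It follows that $\bar q_f(\delta)\ge\tau(1-a^2)\ge\frac34\tau$. ∎
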